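\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\textsc{loss}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CANONICAL}{\textsc{canonical}}
\newcommand{\PEELING}{\textsc{peeling}}
\newcommand{\TRUNCATED}{\textsc{truncated}}

\title{Optimal Differentially Private Top-$k$ Selection\\ via Truncated Lipschitz Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private top-$k$ selection asks for $k$ out of $d$ items whose scores are nearly the highest. We determine its worst-case utility loss under differential privacy (DP) and attain it in $O(d)$ time. First, we show that the noise of the Lipschitz mechanism of Shekelyan and Loukides may be cut off at one random level shared by all items. Second, under $\eps$-DP the resulting mechanism has canonical loss $(1+o(1))\log\binom dk/\eps$ as $d/k\to\infty$. This is half the guarantee of their canonical mechanism, which takes $O(dk+d\log d)$ time, and the constant is optimal. Third, under $(\eps,\delta)$-DP with failure rate $\alpha$ and $k\le d/2$, the optimal loss is
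$\Theta\big(\sqrt{k\min\{k,L\}}\log(d/k)+\min\{L,\log(1/\alpha)\}\big)/\eps$, where $L=\log(\eps/\delta)$. This improves both the best known upper bound and the best known lower bound.
\end{abstract}

\section{Introduction}

Consider items $\{1,\dots,d\}$ with scores $\vec x\in\mathbb R^d$ computed from the data of some users. Two data objects are \emph{neighbors} if one arises from the other by adding a user. We scale the scores to have sensitivity $1$, so that the score vectors of neighbors satisfy $\|\vec x-\vec x'\|_\infty\le1$.

\begin{definition}[$(\eps,\delta)$-DP]
A mechanism is $(\eps,\delta)$-DP if its output distributions $\mathbf P,\mathbf P'$ on any two neighbors satisfy $\mathbf P(O)\le e^\eps\,\mathbf P'(O)+\delta$ for all events $O$. The case $\delta=0$ is called $\eps$-DP.
\end{definition}

We measure the quality of a $k$-subset by the loss of Shekelyan and Loukides \cite{SL}. It is the $\ell_\infty$ distance by which the scores must move to make the subset a top-$k$ set.

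\begin{definition}[canonical loss]
For a $k$-subset $y$ of the items,
\[
\loss(y\mid\vec x)=\tfrac12\Big(\max_{j\notin y}\vec x_j-\min_{i\in y}\vec x_i\Big)_+ .
\]
\end{definition}

Our upper bounds hold for all scores of sensitivity $1$. Our lower bounds already hold for \emph{vote tables}, in which every user holds a vector in $\{-1,+1\}^d$ and $\vec x$ is the sum of these vectors.

\begin{definition}[optimal loss]
$\err(d,k,\eps,\delta,\alpha)$ is the infimum of all $g$ such that some $(\eps,\delta)$-DP mechanism returns, on every vote table, a $k$-subset of loss at most $g$ with probability at least $1-\alpha$.
\end{definition}

Negating the scores and taking complements exchanges $k$ with $d-k$, so it is enough to treat $k\le d/2$.

Selecting one item at a time (\PEELING) has loss of order $k\log(d)/\eps$ under $\eps$-DP. The mechanism \CANONICAL{} of \cite{SL} samples a whole subset in $O(dk+d\log d)$ time. The bound behind its utility theorem \cite[Theorem~5.6]{SL} is
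\begin{equation}\label{eq:SL}
\loss\le\frac2\eps\Big(\log\binom dk+\log\frac1\alpha\Big)\quad\text{with probability }1-\alpha,
\end{equation}
which replaces $\log d$ by $\log(d/k)$. That work asks whether similar results hold under approximate DP. There, the best upper bound we know of is $O(\sqrt{k\log(1/\delta)}\log d+\log(1/\alpha))/\eps$, by Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite[Theorem~5]{CLNSS}. The best lower bound we know of is $\Omega(\sqrt k\log(d/k)/\eps)$ for small $\delta$ \cite{SU17,FLT}. Our main result closes this gap and sharpens \eqref{eq:SL}.

\begin{theorem}[main result]\label{thm:main}
Let $1\le k\le d/2$, $\eps\in(0,1]$ and $\alpha\in(0,0.1]$. Put $\Lambda=\log(ed/k)$ and $L=\log(\eps/\delta)$, with $L=\infty$ for $\delta=0$.
\begin{itemize}
\item[(a)] Let $B=\min\{\frac32\,d\,H(k/d),\ k(\Lambda+\log\Lambda+2)\}$, where $H$ is the binary entropy. Then
\[
\frac1\eps\log\Big((1-\alpha)\binom dk\Big)-1\ \le\ \err(d,k,\eps,0,\alpha)\ \le\ \frac1\eps\Big(\sqrt B+\sqrt{\log(1/\alpha)}\Big)^2 .
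\]
\item[(b)] There is a universal $c_0>0$ such that for all $0\le\delta\le c_0\eps$, with universal implied constants,
\[
\err(d,k,\eps,\delta,\alpha)=\Theta\bigg(\frac{\sqrt{k\min\{k,L\}}\,\log(d/k)+\min\{L,\log(1/\alpha)\}}{\eps}\bigg).
\]
\end{itemize}
Both upper bounds are attained in $O(d)$ time, for all scores of sensitivity $1$, by adding data-independent noise to the scores once and reporting the $k$ largest.
\end{theorem}

The contributions behind this theorem are as follows.

\paragraph{I. Truncated Lipschitz Mechanism.}
The Lipschitz mechanism of \cite{SL} adds independent noise to the scores. Its loss is governed by the largest of $d$ noise terms, which forces a factor $\log d$ (Theorem~\ref{thm:independent}). We condition all noise terms to lie below one shared random level. This preserves DP for every noise distribution with the Lipschitz property (Theorem~\ref{thm:pure}). We call the version with exponential noise \TRUNCATED. At no further privacy cost, it also ranks the selected items and estimates their scores.

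\paragraph{II. Pure DP: Optimal Constant in Linear Time.}
For fixed $\alpha$, part (a) compares with earlier guarantees as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Mechanism & Guarantee on $\eps\cdot\loss$ & Time\\
\midrule
\PEELING{} in oneshot form \cite{DR} & $O(k\log d)$ & $O(d)$\\
\CANONICAL{} \cite{SL} & $(2+o(1))\log\binom dk$ & $O(dk+d\log d)$\\
\midrule
\TRUNCATED, $d\to\infty$, any $k$ & $(\frac32+o(1))\log\binom dk$ & $O(d)$\\[2pt]
\TRUNCATED, $d/k\to\infty$ & $(1+o(1))\log\binom dk$ (optimal) & $O(d)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{III. Approximate DP: Matching Bounds.}
Part (b) gives the approximate-DP counterpart of \eqref{eq:SL}. It lowers the leading term of \cite{CLNSS} by a factor $\Omega(\log d/\log(d/k))$, which is $\Omega(\log k)$ for $d=O(k)$. It raises the lower bound of \cite{SU17,FLT} by a factor $\sqrt{\min\{k,L\}}$. The main technical step is an inequality for a single item that controls the R\'enyi divergence of the entire output (Lemma~\ref{lem:renyi}).

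We use the following notation.
\begin{center}
\begin{tabular}{l}
\toprule
Logarithms are natural, $z_+=\max\{z,0\}$, and $H(p)=-p\log p-(1-p)\log(1-p)$.\\
$\vec x_{[1]}\ge\dots\ge\vec x_{[d]}$ are the sorted scores. $\Lambda$ and $L$ are as in Theorem~\ref{thm:main}.\\
Real arithmetic, $\exp$, $\log$ and drawing a uniform real number take unit time.\\
\bottomrule
\end{tabular}
\end{center}

\section{Truncated Lipschitz Mechanism for Top-$k$}

\begin{definition}[Truncated Lipschitz mechanism]\label{def:mech}
Let $1\le k\le d$, and let $F$ be a distribution function such that $\log(1-F)$ is $1$-Lipschitz. The parameters are $c,r,\eps_2>0$ and $M\in(0,\infty]$.
\begin{enumerate}
\item Draw a standard exponential variable $T$ conditioned on $T\le M$. The \emph{level} is $R=r+cT/\eps_2$.
\item Given $R$, draw $U_1,\dots,U_d$ independently and uniformly from $(0,1-e^{-R})$.
\item Compute
\[
Z_i=\frac c2\,\vec x_i+F^{-1}(U_i)-\frac R2+W_i .
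\]
In the \emph{plain} version $W_i=0$. In the \emph{smoothed} version the $W_i$ are drawn independently with density $w(z)=(1-|z|)_+$.
\item Report the set $Y$ of the $k$ items with the largest $Z_i$.
\end{enumerate}
The \emph{transcript} lists these items $Y_1,\dots,Y_k$ in decreasing order of $Z_i$, together with the values $Z_{Y_1},\dots,Z_{Y_k}$. \TRUNCATED{} is the case $F^{-1}(p)=-\log(1-p)$.
\end{definition}

The level $R$ is not released. Given $R$, the variables $E_i=-\log(1-U_i)$ are independent standard exponentials conditioned on $E_i\le R$. Throughout, we write
\[
\theta=\frac1{e^r-1},\qquad m=d\theta .
\]
Truncation will cost as much privacy as selecting $m$ further items. Choosing $m=k$ gives $r=\log(1+d/k)$, which is the source of the factor $\log(d/k)$.

\begin{lemma}[accuracy and runtime]\label{lem:accuracy}
For \TRUNCATED, let $\mathcal E=r/c+T/\eps_2$ in the plain version and $\mathcal E=(r+2)/c+T/\eps_2$ in the smoothed version. Then, for all $i\le d$ and $l\le k$,
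\[
|2Z_i/c-\vec x_i|\le\mathcal E,\qquad \loss(Y\mid\vec x)\le\mathcal E,\qquad |\vec x_{Y_l}-\vec x_{[l]}|\le2\mathcal E .
\]
Also, $T\le\min\{M,\log(1/\alpha)\}$ with probability at least $1-\alpha$. The set $Y$ is computed in $O(d)$ time and the transcript in $O(d+k\log k)$ time.
\end{lemma}
\begin{proof}
The first bound follows from $|E_i-R/2|\le R/2$ and $|W_i|\le1$. If $i\in Y$ and $j\notin Y$, then $Z_i\ge Z_j$, so $\vec x_j-\vec x_i\le2\mathcal E$. The $l$-th largest of the values $2Z_i/c$ is within $\mathcal E$ of both $\vec x_{[l]}$ and $\vec x_{Y_l}$, which gives the third bound. The claim on $T$ follows from $\Pr[T>t]\le e^{-t}$. The runtime follows from linear-time selection \cite{BFPRT} and sorting the $k$ winners.
\end{proof}

\section{Differential Privacy Guarantees}

Fix neighbors with scores $\vec x,\vec x'$. Let $\mathbf P_s$ and $\mathbf P'_s$ be the respective output distributions given $R=s$. We compare $\mathbf P_s$ with $\mathbf P'_{s+c}$, because raising the level by $c$ makes room for any change caused by one user. The shift of the level is paid for only once.

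\begin{lemma}[shifting the level]\label{lem:level}
Suppose that $\mathbf P_s(O)\le e^{\eps_1}\mathbf P'_{s+c}(O)+\delta_1$ for all ordered pairs of neighbors, all $s\ge r$ and all events $O$. If $M\ge\eps_2$, then the mechanism is $(\eps_1+\eps_2,\ \delta_1+\delta_2)$-DP with $\delta_2=(e^{\eps_2}-1)/(e^M-1)$. For $M=\infty$ we have $\delta_2=0$.
\end{lemma}
\begin{proof}
Let $f$ be the density of $T$ and $s(t)=r+ct/\eps_2$. Then $s(t)+c=s(t+\eps_2)$, and $f(t)=e^{\eps_2}f(t+\eps_2)$ for $0\le t\le M-\eps_2$. Since $\Pr[T>M-\eps_2]=\delta_2$,
\[
\mathbf P(O)\le\delta_1+\delta_2+e^{\eps_1+\eps_2}\int_0^{M-\eps_2}f(t+\eps_2)\,\mathbf P'_{s(t+\eps_2)}(O)\,dt
\le\delta_1+\delta_2+e^{\eps_1+\eps_2}\mathbf P'(O).\qedhere
\]
\end{proof}

For $s\ge r$, the normalizing constants of the $E_i$ at levels $s+c$ and $s$ have ratio
\begin{equation}\label{eq:rho}
\rho=\frac{1-e^{-s-c}}{1-e^{-s}}=1+\frac{1-e^{-c}}{e^s-1}\le1+c\theta\le e^{c\theta}.
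\end{equation}

\subsection{Pure DP}

For \TRUNCATED, let $p_i,P_i$ be the density and distribution function of $Z_i$ for scores $\vec x$ and level $s$. Let $q_i,Q_i$ be those for scores $\vec x'$ and level $s+c$. Given the level, the $Z_i$ are independent. Hence under $\mathbf P_s$ the transcript with distinct items $i_1,\dots,i_k$ and values $z_1>\dots>z_k$ has density
\begin{equation}\label{eq:density}
\prod_{l=1}^kp_{i_l}(z_l)\prod_{j\notin\{i_1,\dots,i_k\}}P_j(z_k).
\end{equation}
The same formula with $q_i,Q_i$ holds under $\mathbf P'_{s+c}$.

\begin{lemma}[one item]\label{lem:item}
In both versions of \TRUNCATED, $p_i\le e^c\rho\,q_i$ and $P_i\le\rho\,Q_i$.
\end{lemma}
\begin{proof}
First omit $W_i$. After a common translation, the two densities are
\begin{equation}\label{eq:p0}
q^0(z)=\frac{e^{-z}}{1-e^{-s-c}}\,\mathbf 1_{[0,s+c]}(z),\qquad p^0(z)=e^a\rho\,q^0(z)\,\mathbf 1_{[a,a+s]}(z),
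\end{equation}
where $a=\frac c2(\vec x_i-\vec x'_i+1)\in[0,c]$. This gives the first inequality. For $0\le z\le s+c$, the distribution functions satisfy $P^0(z)\le(1-e^{-z})/(1-e^{-s})=\rho\,Q^0(z)$. For other $z$ the second inequality is trivial. Convolution with $w$ preserves both inequalities.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $M=\infty$. For every $F$ as in Definition~\ref{def:mech}, reporting $Y$ is $(c(k+m)+\eps_2)$-DP. For \TRUNCATED, so is reporting the transcript.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:level} it suffices to show $\mathbf P_s\le e^{c(k+m)}\mathbf P'_{s+c}$. For the transcript, \eqref{eq:density} and Lemma~\ref{lem:item} bound the density ratio by $e^{ck}\rho^d$, which is at most $e^{c(k+m)}$ by \eqref{eq:rho}.

For general $F$, the noise of item $i$ is $\psi(E_i)$, where $\psi(t)=F^{-1}(1-e^{-t})$. The function $-\log(1-F)$ is nondecreasing and $1$-Lipschitz, and it maps $\psi(t)$ to $t$. Thus $\psi$ is strictly increasing, so ties have probability zero, and $\psi(t+c)\ge\psi(t)+c$.

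Fix the $W_i$ and a $k$-subset $y$. Suppose $(E_1,\dots,E_d)\in(0,s)^d$ produces $y$ for scores $\vec x$ at level $s$. Add $c$ to $E_i$ for each $i\in y$, and pass to scores $\vec x'$ at level $s+c$. For $i\in y$, the value $Z_i$ changes by at least $-\frac c2+c-\frac c2=0$. For $j\notin y$, the value $Z_j$ changes by at most $\frac c2-\frac c2=0$. So the output is still $y$. This translation maps $(0,s)^d$ into $(0,s+c)^d$ and preserves volume. The density of a point at level $s$ is $e^{ck}\rho^d$ times the density of its image at level $s+c$. Integrating gives the claim.
\end{proof}

Letting $r\to\infty$ and then $\eps_2\to0$ recovers the privacy theorem of the Lipschitz mechanism \cite[Theorem~4.1]{SL}.

\subsection{Approximate DP}

To replace the factor $k$ by $\sqrt k$, we need a bound of second order in $c$. Suppose that $Z_i$ is revealed only if it exceeds a threshold $t$. The $\chi^2$ divergence of this observation is
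\[
J_i(t)=\int_t^\infty\frac{(p_i-q_i)^2}{q_i}+\frac{(P_i(t)-Q_i(t))^2}{Q_i(t)} .
\]
Here and below, a term in which $q_i$ or $Q_i$ vanishes is read as $0$; by Lemma~\ref{lem:item}, $p_i$ or $P_i$ then vanishes too. The next lemma says that an item contributes little when it is unlikely to exceed the threshold. It is the only place where smoothing is used.

\begin{lemma}[one item above a threshold]\label{lem:chi}
For smoothed \TRUNCATED{} with $c\le\frac14$ and $\theta\le1$, and for all $t\in\mathbb R$,
\[
J_i(t)\le630\,c^2\big(1-Q_i(t)+\theta\big).
\]
\end{lemma}

The proof is a direct calculation (Appendix~\ref{app:chi}). In the transcript the threshold is the random value $Z_{Y_k}$, which depends on all items. We handle this by dominating the R\'enyi integrand with the transcript density of an auxiliary experiment.

\begin{lemma}[R\'enyi bound]\label{lem:renyi}
For smoothed \TRUNCATED{} with $\theta\le1$, $\lambda>1$ and $\lambda c\le\frac1{36}$, the transcript densities satisfy
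\[
\int(\mathbf P_s)^\lambda(\mathbf P'_{s+c})^{1-\lambda}\le\exp\big(1260\,\lambda(\lambda-1)\,c^2(k+m)\big).
\]
\end{lemma}
\begin{proof}
Put $\eta=630\lambda(\lambda-1)c^2\le\frac12$ and
\[
g_i=p_i^\lambda q_i^{1-\lambda},\qquad A_i(t)=\int_t^\infty g_i,\qquad D_i(t)=P_i(t)^\lambda Q_i(t)^{1-\lambda}.
\]

\emph{Step 1: an inequality for each item.} For $0\le z\le e^{2c}$,
\[
0\le z^\lambda-1-\lambda(z-1)\le\lambda(\lambda-1)(z-1)^2 .
\]
Indeed, the middle term equals $\lambda(\lambda-1)(z-1)^2\int_0^1(1-\tau)(1-\tau+\tau z)^{\lambda-2}\,d\tau$. The power in the integrand is at most $1/(1-\tau)$ if $z\le1$, and at most $e^{2c\lambda}\le2$ if $z>1$. In both cases the integral is at most $1$.

By Lemma~\ref{lem:item}, this applies to $z=p_i/q_i$ and to $z=P_i(t)/Q_i(t)$. Integrate the first instance against $q_i$ over $(t,\infty)$, multiply the second by $Q_i(t)$, and add. The linear terms cancel, and Lemma~\ref{lem:chi} gives
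\[
1\le A_i(t)+D_i(t)\le1+\eta\big(1-Q_i(t)+\theta\big).
\]
Moreover $D_i(t)\le e^{\lambda c\theta}Q_i(t)\le Q_i(t)+\theta$. The left inequality therefore gives $1-Q_i(t)\le A_i(t)+\theta$. Substituting this into the right inequality yields
\begin{equation}\label{eq:key}
(1-\eta)A_i(t)+D_i(t)\le\nu:=1+2\eta\theta\qquad\text{for all }t.
\end{equation}

\emph{Step 2: the auxiliary experiment.} Letting $t\to-\infty$ in \eqref{eq:key} shows that $(1-\eta)g_i/\nu$ has total mass at most $1$. Let $\tilde Z_1,\dots,\tilde Z_d$ be independent, where $\tilde Z_i$ has this density on $\mathbb R$ and equals $-\infty$ with the remaining probability. By \eqref{eq:key},
\[
\Pr[\tilde Z_i\le t]=1-(1-\eta)A_i(t)/\nu\ge D_i(t)/\nu .
\]
On the event that at least $k$ of the $\tilde Z_i$ are finite, their transcript has a density of the form \eqref{eq:density}. This density is at least
\[
\frac{(1-\eta)^k}{\nu^d}\prod_{l=1}^kg_{i_l}(z_l)\prod_{j\notin\{i_1,\dots,i_k\}}D_j(z_k)
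=\frac{(1-\eta)^k}{\nu^d}\,(\mathbf P_s)^\lambda(\mathbf P'_{s+c})^{1-\lambda},
\]
and its total mass is at most $1$. So the integral in the claim is at most $(1-\eta)^{-k}\nu^d\le e^{2\eta(k+m)}$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $1\le k\le d$, $\eps\in(0,1]$ and $L=\log(\eps/\delta)\in[1,\infty]$. The transcript of smoothed \TRUNCATED{} is $(\eps,\delta)$-DP for
\[
r=\log\Big(1+\frac dk\Big),\qquad c=\frac{\eps}{225\sqrt{k\min\{k,L\}}},\qquad\eps_2=\frac\eps2,\qquad M=L+1 .
\]
\end{theorem}
\begin{proof}
Here $m=k$ and $\theta=k/d\le1$. In Lemma~\ref{lem:level} we have $\delta_2\le\eps/(2e^L)=\delta/2$. It remains to verify its hypothesis with $\eps_1=\eps/2$ and $\delta_1=\delta/2$.

If $L\ge k$, then $c(k+m)\le\eps/2$, and the proof of Theorem~\ref{thm:pure} gives the hypothesis.

If $L<k$, let $\lambda=1+4L/\eps\le5L/\eps$. Then $\lambda c\le\frac1{45}$ and $2520\lambda c^2k\le\eps/4$. Let $\xi$ be the log-likelihood ratio of $\mathbf P_s$ to $\mathbf P'_{s+c}$, and take expectations under $\mathbf P_s$. Lemma~\ref{lem:renyi} gives $\E\,e^{(\lambda-1)\xi}\le e^{(\lambda-1)\eps/4}$. Since $(1-e^{-z})_+\le z_+\le e^{(\lambda-1)z}/(\lambda-1)$, every event $O$ satisfies
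\[
\mathbf P_s(O)-e^{\eps/2}\,\mathbf P'_{s+c}(O)\le\E\big(1-e^{\eps/2-\xi}\big)_+\le\frac{e^{-(\lambda-1)\eps/4}}{\lambda-1}=\frac{\eps e^{-L}}{4L}\le\frac\delta2.\qedhere
\]
\end{proof}

\section{Theoretical Comparison}

\subsection{Utility Loss Bounds for Truncated}

\begin{theorem}\label{thm:upper}
The upper bounds of Theorem~\ref{thm:main} hold for the quantity $\mathcal E$ of Lemma~\ref{lem:accuracy}, with a private transcript. Explicitly, the mechanism of Theorem~\ref{thm:approx} satisfies, with probability at least $1-\alpha$,
\[
\mathcal E\le\frac{225\sqrt{k\min\{k,L\}}\,\big(\log(1+d/k)+2\big)+2\min\{L+1,\log(1/\alpha)\}}{\eps}.
\]
\end{theorem}
\begin{proof}
The displayed bound is Lemma~\ref{lem:accuracy}, and for $k\le d/2$ it gives part (b).

For part (a), use the plain version with $M=\infty$, $\eps_1+\eps_2=\eps$ and $c=\eps_1/(k+m)$. It is $\eps$-DP by Theorem~\ref{thm:pure}. With probability at least $1-\alpha$,
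\[
\mathcal E\le\frac{B(r)}{\eps_1}+\frac{\log(1/\alpha)}{\eps_2},\qquad\text{where } B(r)=r(k+m)=kr+\frac{dr}{e^r-1}.
\]
Splitting $\eps$ in the ratio $\sqrt{B(r)}:\sqrt{\log(1/\alpha)}$ makes the right side $(\sqrt{B(r)}+\sqrt{\log(1/\alpha)})^2/\eps$. It remains to choose $r$ for each of the two terms defining $B$.

First take $r=\log(1+\Lambda d/k)\le\Lambda+\log\Lambda$. Then $m=k/\Lambda$, so
\[
B(r)\le k(1+1/\Lambda)(\Lambda+\log\Lambda)\le k(\Lambda+\log\Lambda+2).
\]

Next let $k<d/2$, $z=\log((d-k)/k)>0$ and $r=\frac32z$. Comparing Taylor coefficients and using $n\le(3/2)^n$ gives $z(2e^z+1)\le2(e^{3z/2}-1)$. Together with $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, this yields
\[
\frac z{e^{3z/2}-1}\le\frac2{2e^z+1}\le\log(1+e^{-z}).
\]
Hence $B(r)\le\frac32\big(kz+d\log(1+e^{-z})\big)=\frac32\,d\,H(k/d)$. For $k=d/2$ a small $r$ suffices, since $B(r)\to d<\frac32d\log2$ as $r\to0$.
\end{proof}

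The two rows for \TRUNCATED{} in the introduction follow from $\log\binom dk=dH(k/d)-O(\log(2k))$ and $\log\binom dk\ge k(\Lambda-1)$, respectively.

\subsection{Truncated vs Independent Noise}

No choice of noise distribution makes the untruncated mechanism as accurate. Its calibration for $\eps$-DP in \cite{SL} is $c=\eps/k$, and with Gumbel noise it coincides with \PEELING{} \cite{DR}.

\begin{theorem}\label{thm:independent}
Let $d-k>2$ and let $\log(1-F)$ be $1$-Lipschitz. Report the $k$ items with the largest values $\frac c2\vec x_i+F^{-1}(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. For some $\vec x$, the loss is $g=\frac1c\log\frac{d-k}2$ with probability at least $0.3$.
\end{theorem}
\begin{proof}
Give score $0$ to items $1,\dots,k$ and score $-2g$ to the others. Write the noise as $\psi(E_i)$, as in the proof of Theorem~\ref{thm:pure}, now with untruncated $E_i$. With probability at least $\frac12(1-\frac1e)>0.3$, we have $E_1\le\log2$ and $E_j>\log(d-k)$ for some $j>k$. Then $\psi(E_j)-\psi(E_1)\ge E_j-E_1>cg$, so item $j$ overtakes item $1$. Every subset other than $\{1,\dots,k\}$ has loss $g$.
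\end{proof}

\subsection{Lower Bounds for All Mechanisms}

\begin{theorem}\label{thm:lower}
The lower bounds of Theorem~\ref{thm:main} hold.
\end{theorem}
\begin{proof}
Let a mechanism be $(\eps,\delta)$-DP and have loss at most $g$ with probability at least $1-\alpha$ on every vote table. Appendix~\ref{app:lower} proves the following for $L\ge4$.
\begin{itemize}
\item Lemma~\ref{lem:packing}: the lower bound of part (a), and $g\ge\min\{L,\log(1/\alpha)\}/(8\eps)$.
\item Lemma~\ref{lem:sparse}: $g=\Omega(\log(d/k)/\eps)$.
\item Lemma~\ref{lem:tracing}: there are universal $\beta\in(0,\frac12)$ and $\ell_0>1$ such that $g=\Omega(\sqrt{k\ell}\,\Lambda/\eps)$ whenever $\ell=\min\{L/3,\beta k/2\}$ exceeds $\ell_0$.
\end{itemize}
Take $c_0=e^{-3\ell_0-1}$, so that $L/3>\ell_0$ and $L\ge4$. If $k>2\ell_0/\beta$, the third item gives $g=\Omega(\sqrt{k\min\{k,L\}}\log(d/k)/\eps)$. Otherwise $k$ is bounded by a constant, and the second item gives the same bound. Averaging with the first item proves part (b).
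\end{proof}

Replacing votes $\pm1$ by votes $1$ and $0$ halves all score differences. Thus the lower bounds also hold for counts, with a factor $\frac12$.

\section{Related Work}

The Lipschitz condition and the canonical loss for subsets are due to Shekelyan and Loukides \cite{SL}, and the proof of Theorem~\ref{thm:pure} extends their argument of shifting the noise of the winners. Their faster variant $\CANONICAL_{\gamma=1}$ bounds $\vec x_{[k]}-\min_{i\in Y}\vec x_i$ by the right side of \eqref{eq:SL}. For this one-sided measure its leading constant equals ours as $d/k\to\infty$, but it does not control omitted items. Oneshot mechanisms with independent noise are analyzed under approximate DP in \cite{DR,QSZ,CL}. Ding et al.\ \cite{DWZK} observed that noisy top-$k$ can release noisy score gaps for free. For ranked output, the joint exponential mechanism \cite{GJMR} guarantees error $O(k\log(d)/\eps)$ at every rank, and Wu and Zhang \cite{WZ} achieve this for counts in $O(d+k^2\log(d)/\eps)$ time. Lemma~\ref{lem:accuracy} and Theorem~\ref{thm:upper} give error $O(k\Lambda/\eps)$ in $O(d+k\log k)$ time.

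Sharing one random parameter among all coordinates is an established idea. It appears as the random radius in the $K$-norm and $\ell_\infty$ mechanisms \cite{HT,SU16}, as the noisy threshold of the sparse vector technique, and as the pass probability of \cite{CLNSS}. Our cap on $T$ is a one-sided form of the truncated Laplace mechanism \cite{GDGK}. R\'enyi accounting follows \cite{Mironov}, and conversions to $(\eps,\delta)$-DP of the kind used in Theorem~\ref{thm:approx} appear in \cite{CKS}.

For releasing all $d$ scores, the logarithmic factor caused by the largest noise term was removed by Dagan and Kur \cite{DK} with smooth bounded noise, for $\delta$ not too small, and by Ghazi, Kumar and Manurangsi \cite{GKM} with repeated corrections. Cohen et al.\ \cite[Theorem~4]{CLNSS} obtained the optimal error with probability one for all $\delta$. The case $k=d$ of Theorem~\ref{thm:approx} and Lemma~\ref{lem:accuracy} recovers that error bound, for $\delta\le\eps/e$, with additive noise.

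Our lower bounds combine known techniques. Lemma~\ref{lem:packing} is a standard packing argument \cite{HT}. Lemma~\ref{lem:tracing} uses the inner-product attack on uniform vote tables of Bafna and Ullman \cite{BU}, who also take a union bound over subsets. Their result for approximate selection requires $k$ to be at most a small power of $d$. Replicating users to gain a factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman \cite{SU16}, for marginals. We join the two through a second-moment estimate whose constants do not depend on $k$, $d$ or $\delta$. The bounds of \cite{SU17,FLT} also apply to population accuracy, which we do not consider.

\section{Discussion}

We asked how far the guarantee of \CANONICAL{} can be improved and whether it extends to approximate DP. One round of additive noise with a shared truncation level attains the optimal worst-case loss in both settings, up to a universal constant and in linear time. Under pure DP it also attains the optimal constant as $d/k\to\infty$.

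All comparisons here concern worst-case guarantees, and we report no experiments. On inputs with few items near the $k$-th score, \CANONICAL{} can be more accurate. The constants $225$ and $c_0$ are not optimized. Two questions remain open. The first is the exact constant under pure DP for bounded $d/k$, which Theorem~\ref{thm:main} places between $1$ and $\frac32$. The second is whether a linear-time mechanism can combine our worst-case bounds with the behavior of \CANONICAL{} on easy inputs.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

Drop the index $i$ and use the coordinates of \eqref{eq:p0}, so that $p=p^0*w$ and $q=q^0*w$. Write $\bar Q=1-Q$. The assumption $\theta\le1$ gives $s\ge r\ge\log2$. The contributions of the two ends of the support of $q^0$ are
\[
u=(q^0\mathbf 1_{[0,c]})*w,\qquad v=(q^0\mathbf 1_{[s,s+c]})*w .
\]
We have $1\le e^a\rho\le e^{2c}\le1+3c$ and $[c,s]\subseteq[a,a+s]$. Hence $-(u+v)\le p-q\le3cq$, and
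\begin{equation}\label{eq:pointwise}
\frac{(p-q)^2}q\le9c^2q+\frac{2u^2}q+\frac{2v^2}q .
\end{equation}

\emph{The two ends.} Fix $z$. Let $\omega=\max_{y\in[0,c]}w(z-y)\le1$, attained at $y^*$. Then $u(z)\le c\,\omega\,q^0(0)$. The interval $[y^*,y^*+\omega/2]$ lies in $[0,s+c]\cap[0,\frac34]$. On it, $q^0(y)\ge e^{-3/4}q^0(0)$, and $w(z-y)\ge\omega-(y-y^*)$ because $w$ is $1$-Lipschitz. Integrating gives $q(z)\ge\frac38\omega^2e^{-3/4}q^0(0)$. Therefore
\[
u(z)^2/q(z)\le\tfrac83e^{3/4}c^2q^0(0)\le6c^2q^0(0)\le12c^2 .
\]
For $v$, take the maximum over $[s,s+c]$ and use the interval $[y^*-\omega/2,y^*]\subseteq[0,s+c]$, on which $q^0\ge e^{-c}q^0(s)$. The same computation gives $v(z)^2/q(z)\le6c^2q^0(s)\le6c^2\theta$. Both $u$ and $v$ are supported on intervals of length $2+c\le\frac94$, so
\begin{equation}\label{eq:ends}
\int\frac{2u^2}q\le54c^2,\qquad\int\frac{2v^2}q\le27c^2\theta .
\end{equation}

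\emph{Case $t\le\frac54$.} By Cauchy--Schwarz, $(P(t)-Q(t))^2/Q(t)\le\int_{-\infty}^t(p-q)^2/q$. Thus \eqref{eq:pointwise} and \eqref{eq:ends} give $J(t)\le90c^2$. Since $W_i\ge0$ with probability $\frac12$, we have $\bar Q(t)\ge\frac12(e^{-5/4}-e^{-s-c})$. As $\theta\ge e^{-s}$, it follows that $\bar Q(t)+\theta\ge\frac12e^{-5/4}\ge\frac17$. Hence $J(t)\le630c^2(\bar Q(t)+\theta)$.

\emph{Case $t>\frac54$.} Now $u$ vanishes on $(t,\infty)$, so the integral in $J(t)$ is at most $9c^2\bar Q(t)+27c^2\theta$. Lemma~\ref{lem:item} and \eqref{eq:rho} give $P(t)-Q(t)\le c\theta$. Also $Q(t)-P(t)=\int_t^\infty(p-q)\le3c\,\bar Q(t)$. Finally $Q(t)\ge\frac12(1-e^{-5/4})\ge\frac13$. The second term of $J(t)$ is therefore at most $27c^2(\bar Q(t)+\theta)$, and $J(t)\le54c^2(\bar Q(t)+\theta)$. \qed

\subsection{Lower Bound Lemmas}\label{app:lower}

Throughout, $k\le d/2$, $\eps\le1$, $\alpha\le0.1$ and $L\ge4$. We fix an $(\eps,\delta)$-DP mechanism whose output $Y$ has loss at most $g$ with probability at least $1-\alpha$ on every vote table. We use two simple facts.

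First, if two tables differ by $j$ additions or removals of users, then iterating the definition of DP gives
\begin{equation}\label{eq:group}
\mathbf P(O)\le e^{j\eps}\mathbf P'(O)+\delta\,\frac{e^{j\eps}-1}{e^\eps-1}\le e^{j\eps}\big(\mathbf P'(O)+e^{-L}\big).
\end{equation}
Second, if $Y$ has loss at most $g$, then pairing the items of $y\setminus Y$ with those of $Y\setminus y$ gives
\begin{equation}\label{eq:sum}
\sum_{i\in Y}\vec x_i\ge\max_{|y|=k}\sum_{i\in y}\vec x_i-2kg .
\end{equation}
We also fix $k$ disjoint \emph{blocks} of $b=\lfloor d/k\rfloor\ge2$ items each.

\begin{lemma}[unanimous votes]\label{lem:packing}
We have $g\ge\min\{L,\log(1/\alpha)\}/(8\eps)$. If $\delta=0$, then also $g\ge\frac1\eps\log\big((1-\alpha)\binom dk\big)-1$.
\end{lemma}
\begin{proof}
Let $n=\lfloor g\rfloor+1$. For a $k$-subset $y$, consider $n$ users who vote $+1$ on $y$ and $-1$ elsewhere. Every other subset has loss $n>g$, so $y$ is returned with probability at least $1-\alpha$.

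If $\delta=0$, then by \eqref{eq:group} each $y$ has probability at least $(1-\alpha)e^{-n\eps}$ on the empty table. Summing over $y$ proves the second claim.

The tables of two different subsets are $2n$ steps apart, so $0.9\le e^{2n\eps}(\alpha+e^{-L})$. Since $\alpha+e^{-L}\le0.12$, this forces $n\eps>1$. Thus $n\ge2$ and $g\ge n/2$. With $\mu=\min\{L,\log(1/\alpha)\}\ge2$, the same inequality gives $2n\eps\ge\mu-\log(2/0.9)\ge\mu/2$. The first claim follows.
\end{proof}

\begin{lemma}[sparse votes]\label{lem:sparse}
We have $g\ge\log_{100}(d/k)/(8\eps)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor\log_{100}b\rfloor$, so that $n+1\ge\log_{100}(d/k)$. Lemma~\ref{lem:packing} gives $g\ge1/(4\eps)$. It therefore suffices to prove $g\ge n/(4\eps)$ for $n\ge1$.

Draw an $n\times d$ matrix with independent entries that are $+1$ with probability $0.01$ and $-1$ otherwise. Give each row to $j=\lceil1/\eps\rceil$ users. If $N_i$ counts the entries $+1$ in column $i$, then $\vec x_i=j(2N_i-n)$. Each block contains a column with $N_i=n$ with probability at least $1-(1-100^{-n})^b\ge0.6$. As $N_i\ge0$, accuracy and \eqref{eq:sum} give
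\[
\E\sum_{i\in Y}N_i\ge0.9\,(0.6\,kn-kg/j).
\]

Now fix a row, and consider the event that a uniformly random item of the output has entry $+1$ in that row. If the $j$ users holding the row are removed, the output is independent of the row and the event has probability $0.01$. Apply \eqref{eq:group} for each fixed matrix and average. On the full table the event then has probability at most $e^2(0.01+e^{-4})\le\frac14$. Summing over rows gives $\E\sum_{i\in Y}N_i\le kn/4$. The two bounds imply $g\ge jn/4\ge n/(4\eps)$.
\end{proof}

\begin{lemma}[largest column sum]\label{lem:walk}
Let $n\ge\Lambda$ be an integer. Let $S_1,\dots,S_b$ be independent, each a sum of $n$ independent uniform signs. Then $\E\max_iS_i\ge a_0\sqrt{n\Lambda}$, where $a_0=1/131$.
\end{lemma}
\begin{proof}
A sum $S$ of $l$ uniform signs has $\E S^2=l$ and $\E S^4\le3l^2$. The Paley--Zygmund inequality and symmetry give $\Pr[S\ge\sqrt l/2]\ge\frac3{32}\ge\frac1{11}$.

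Let $h=\lceil\log_{11}b\rceil$. Since $b\le d/k\le\frac32b$, we have $1\le h\le\Lambda\le4h$. Split the $n$ signs of $S_i$ into $h$ groups, each of size at least $n/(2h)$. Applying the previous bound to every group shows that
\[
S_i\ge\sqrt{nh/8}\ge\sqrt{n\Lambda/32}
\]
with probability at least $11^{-h}\ge1/(11b)$. This happens for some $i\ge2$ with probability at least $1-e^{-1/22}\ge\frac1{23}$. Since $\E S_1=0$, Jensen's inequality in $S_1$ gives
\[
\E\max_iS_i\ge\E\big(\max_{i\ge2}S_i\big)_+\ge\tfrac1{23}\sqrt{n\Lambda/32}\ge a_0\sqrt{n\Lambda}.\qedhere
\]
\end{proof}

\begin{lemma}[uniform votes]\label{lem:tracing}
Let $\beta=a_0^2/150$ and $\ell_0=\log(2/\beta)$. If $\ell=\min\{L/3,\beta k/2\}>\ell_0$, then
\[
g\ge\frac{a_0}4\sqrt{\frac\beta2}\cdot\frac{\sqrt{k\ell}\,\Lambda}\eps .
\]
\end{lemma}
\begin{proof}
Put $K=k\Lambda\ge\log\binom dk$, $n=\lfloor\beta K/\ell\rfloor$ and $j=\lceil\ell/\eps\rceil$. Since $\beta K/\ell\ge2\Lambda$ and $\ell>1$,
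\[
\Lambda\le\frac{\beta K}{2\ell}\le n\le K,\qquad j\eps\le2\ell .
\]
It suffices to prove $g>\frac{a_0}4j\sqrt{n\Lambda}$. Suppose that this fails.

Draw a uniform matrix $X\in\{-1,+1\}^{n\times d}$ and give each row to $j$ users. For a row $u$ and a $k$-subset $y$, let $V_u(y)=\sum_{i\in y}X_{ui}$. Let $V=V_u(Y)$ for an independent uniformly random row $u$, and put $\mu=k\sqrt{\Lambda/n}$.

\emph{First moment.} Choosing the best column in every block, Lemma~\ref{lem:walk} gives $\E\max_y\sum_uV_u(y)\ge a_0n\mu$. By our supposition, $2kg/j\le a_0n\mu/2$. Accuracy and \eqref{eq:sum} therefore give
\[
\E V_+\ge\frac1n\,\E\Big(\sum_uV_u(Y)\Big)_+\ge0.9\cdot\frac{a_0\mu}2\ge0.4\,a_0\mu .
\]

\emph{Second moment.} For fixed $y$, the $V_u(y)$ are independent sums of $k$ uniform signs. With $G$ a standard Gaussian,
\[
\E\,e^{V_u(y)^2/(4k)}=\E\,e^{G\,V_u(y)/\sqrt{2k}}\le\E\,e^{G^2/4}=\sqrt2 .
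\]
By Jensen's inequality, after bounding a maximum by a sum,
\[
\E\max_y\sum_u\frac{V_u(y)^2}{4k}\le\log\Big(\binom dk2^{n/2}\Big)\le K+\frac n2\le\frac32K .
\]
Hence $\E V^2\le6kK/n=6\mu^2$. Let $\tau=0.2\,a_0\mu$. Cauchy--Schwarz gives $\E V_+\le\tau+\sqrt{6\mu^2\Pr[V>\tau]}$, and so
\[
\Pr[V>\tau]\ge\frac{(0.2\,a_0)^2}6=\beta .
\]

\emph{Privacy.} Fix $u$ and remove the $j$ users holding row $u$. The output $Y'$ on the remaining table is independent of that row. By Hoeffding's inequality,
\[
\Pr[V_u(Y')>\tau]\le e^{-\tau^2/(2k)}=e^{-3\beta K/n}\le e^{-3\ell}.
\]
Apply \eqref{eq:group} for each fixed $X$, and average over $X$ and $u$. This gives
\[
\Pr[V>\tau]\le e^{2\ell}\big(e^{-3\ell}+e^{-L}\big)\le2e^{-\ell}<\beta,
\]
a contradiction.
\end{proof}

\end{document}
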